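\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[british]{babel}
\usepackage[hidelinks]{hyperref}
\addtokomafont{disposition}{\rmfamily\normalfont\scshape}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Fn}{\mathcal{F}}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Circular Coordinates from Adversarially Corrupted Data}
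\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A few well-placed outliers can fill a hole in a data set and destroy the cohomology class from which its circular coordinate is built.
We determine, up to a constant factor, how much corruption circular coordinates of bounded energy can withstand.
The data are a sufficiently large sample from a closed connected submanifold with diameter at most $1$, weighted Ricci curvature at least $-K$ and reach at least $\tau$.
An adversary replaces a fraction $c\tau$ of the points and moves all others by up to $c\tau$.
We show that the harmonic coordinates of all integer classes of energy at most $E_0$ can still be recovered, with mean error $\delta$.
The constant $c$ depends only on $K$, $E_0$ and $\delta$, and not on the intrinsic or ambient dimension.
The order $\tau$ is optimal in every dimension $d$.
By contrast, for fixed $d\ge3$, a fraction $O(\tau^{d-1})$ can prevent a loop from persisting in the multicover filtration.
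Our general estimator takes exponential time.
For a dictionary of uniformly Lipschitz candidate angles, convex quadratic programs recover the harmonic coordinates and the exact cohomological relations, again with a dimension-free tolerance of order $\tau$.
Without a dictionary, convex programs of polynomial size suffice if $c$ may also depend on $d$, on a lower bound for the unweighted Ricci curvature and on the density ratio.
\end{abstract}

\section{Introduction}

Torsions of a molecule, the phase of the cell cycle and the heading of an animal are all angles that show up as loops in high-dimensional measurements.
Persistent cohomology turns such a loop into a map to the circle \cite{dSMV}.
The \textsc{circol} method of Grande and Meil\u{a} \cite{GM} then asks which angles from a scientist's dictionary account for the loop, and selects those of least Dirichlet energy.

Both steps need an exact cohomology class, and exactness is fragile.
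One thin membrane of outliers across the hole removes the class, even though nearly all of the data still wind around it.
Grande and Meil\u{a} close their paper by asking for a variant that works with almost harmonic representatives and almost circular coordinates, so that such loops can still be compared with a dictionary.

The usual remedy is to discard regions of low density first.
Its guarantees require the outliers to weigh less than a ball whose radius is the reach $\tau$.
On a $d$-dimensional manifold of unit volume this mass is of order $\tau^d$, so the tolerance deteriorates exponentially with the number of degrees of freedom.

A circular coordinate, however, is spread over the whole data set.
To destroy its winding, one should have to cut through an entire cross-section of the manifold, and a cross-section of width $\tau$ has mass of order $\tau$ in any dimension.
We prove that, under a lower curvature bound, this is the true tolerance.

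\paragraph{Contributions and outline}
We work with closed connected submanifolds of diameter at most $1$, weighted Ricci curvature at least $-K$ and reach at least $\tau$.
Energies are weighted by the sampling measure.
Our main result, Theorem~\ref{thm:main}, recovers the harmonic coordinates of all classes of bounded energy from any point cloud that matches the sampling measure up to displacements $c\tau$ and outlier mass $c\tau$, with $c$ independent of the dimension.
It uses an exhaustive search, which we remove in two situations.
Theorem~\ref{thm:dictionary} treats a Lipschitz dictionary and keeps the constants dimension-free.
Theorem~\ref{thm:lp} needs no dictionary, but its constants depend on the dimension and on additional curvature and density bounds.
It also recovers the intrinsic Vietoris--Rips barcodes in all degrees.
Theorem~\ref{thm:lower} shows that no estimator of circular coordinates tolerates corruption $C\tau$, for an absolute constant $C$.

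Section~\ref{sec:continuous} collects estimates on the manifold.
Section~\ref{sec:discrete} defines the estimators and states the guarantees.
Section~\ref{sec:examples} contains the lower bound and the comparison with density filtrations, and Section~\ref{sec:discussion} discusses limitations.
The three guarantees are proved in the appendices.

\subsection{Related Work}

Circular coordinates are due to de Silva, Morozov and Vejdemo-Johansson \cite{dSMV}.
Later work corrects for the sampling density \cite{PP} and chooses integer bases of low energy \cite{Toroidal}.
For uncorrupted samples, \cite{GM} prove consistency of a cochain inner product, and Lee and Maggs \cite{LM} study the convergence of harmonic smoothing, assuming that the right class has been selected.
Here the class itself may be absent from the complex, and it has to be found.

Robust topological inference has mostly used local mass, through the distance to a measure \cite{CCM}, the multicover bifiltration \cite{BL} or medians of distance functions \cite{VSFK}.
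These methods need no intrinsic curvature bound, and their guarantees are governed by the mass of small balls.
In that generality this is to be expected, since a handle of size $\tau$ carries a class and has mass of order $\tau^d$.
We are not aware of an earlier guarantee for loops in dimension $d\ge2$ whose outlier tolerance is linear in the reach or independent of the dimension.

Several of our tools are borrowed.
We bound edge differences by sums of vertex slopes, as in Haj{\l}asz's Sobolev spaces \cite{Hajlasz}.
Lemma~\ref{lem:regularise} is a functional form of the averaging over parallel sets used for Minkowski-type perimeters \cite{CLL}, relatives of which appear in adversarial classification \cite{BGM}.
Giving a rough map a homotopy class by averaging and normalising it is the method of Brezis and Nirenberg \cite{BN}.
We average with the heat flow, for which dimension-free estimates are known \cite{BGL,Wang,Ledoux}.

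The linear program behind Theorem~\ref{thm:lp} is an all-pairs version of shortest-path interdiction \cite{FH}, close to the dual of uniform multicommodity flow \cite{LR}.
Removing vertices of high traffic was proposed as a heuristic for Isomap in \cite{Choi}, and \cite{CE} study a different robust substitute for graph distance.
Our analysis rests on the segment inequality of Cheeger and Colding \cite{CC}.

\section{Circular coordinates on weighted manifolds}
\label{sec:continuous}

\paragraph{The model}
Let $K\ge0$ and $0<\tau\le1$.
We write $\mathfrak M(K,\tau)$ for the class of pairs $(\M,\mu)$, where $\M$ is a smooth closed connected submanifold of some $\R^D$, of any dimension $d\ge1$, and $\mu=e^{-V}\vol$ is a probability measure with $V$ smooth, such that
\[
\operatorname{diam}(\M,d_\M)\le1,\qquad \Ric+\Hess V\ge-K,\qquad \operatorname{reach}(\M)\ge\tau .
\]
The first two conditions are intrinsic.
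For example, every isometric embedding of a suitably scaled product of circles and spheres, with the uniform measure, satisfies them with $K=0$, however tightly it is coiled.
We use the reach only through the inequality \cite{BLW}
\begin{equation}\label{eq:reach}
d_\M(p,q)\le2\tau\arcsin\frac{|p-q|}{2\tau}\le|p-q|\Bigl(1+\frac{|p-q|^2}{\tau^2}\Bigr)\qquad\text{if }|p-q|\le\tau .
\end{equation}
Norms and inner products refer to $\mu$, and $B(p,r)$ is a closed geodesic ball.
In this section, $C$ depends only on $K$.

\paragraph{Harmonic coordinates}
For a smooth map $g\colon\M\to\R/\Z$, we write $dg$ for its differential, $[g]\in H^1(\M;\Z)$ for its class, and $E(g)=\|dg\|_2^2$ for its energy.
Each class $\xi$ has a unique closed representative $\omega_\xi$ orthogonal to all exact forms, and we set $E(\xi)=\|\omega_\xi\|_2^2$.
A \emph{harmonic coordinate} of $\xi$ is a map $\theta_\xi$ with $d\theta_\xi=\omega_\xi$.
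It is unique up to an additive constant.
Every $g$ in the class $\xi$ equals $\theta_\xi+f$ for a real function $f$, and
\begin{equation}\label{eq:pythagoras}
E(g)=E(\xi)+\|df\|_2^2 .
\end{equation}
With $\ex(x)=\exp(2\pi\mathrm{i}x)$, we compare measurable circle-valued maps by
\[
\dist(g,g')=\|\ex(g)-\ex(g')\|_1 .
\]

\paragraph{Heat flow estimates}
Let $\Delta_\mu=\Delta-\nabla V\cdot\nabla$ and $P_t=\exp(t\Delta_\mu)$.

\begin{lemma}[Heat flow]\label{lem:heat}
Let $0<t\le1$, let $f$ be Lipschitz, and let $\varphi$ be bounded and measurable. Then
\begin{enumerate}[(a)]
\item $|\nabla P_tf|\le e^{Kt}P_t|\nabla f|$;
\item $\|\nabla P_t\varphi\|_\infty\le e^K(2t)^{-1/2}\|\varphi\|_\infty$;
\item $\|P_t\varphi\|_\infty\le\exp(e^K/t)\,\|\varphi\|_1$;
\item $P_t\bigl(|f-P_tf(p)|\bigr)(p)\le C\sqrt t\,P_t|\nabla f|(p)$ for every $p\in\M$;
\item $\|f-P_{2t}f\|_1\le C\sqrt t\,\|\nabla f\|_1$ and $\min_{m\in\R}\|f-m\|_1\le C\|\nabla f\|_1$.
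\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the Bakry--\'Emery gradient bound.
Part (b) follows from the reverse Poincar\'e inequality $2te^{-2Kt}|\nabla P_t\varphi|^2\le P_t\varphi^2-(P_t\varphi)^2$.
For both, see \cite[Sections~3.2 and~4.7]{BGL}.
Wang's Harnack inequality \cite{Wang}, \cite[Section~5.6]{BGL} gives
\[
(P_t\varphi(p))^2\le P_t(\varphi^2)(q)\,\exp\bigl(e^{2Kt}d_\M(p,q)^2/(2t)\bigr).
\]
Integrating over $q$ yields $\|P_{t/2}\|_{2\to\infty}^2\le\exp(e^K/t)$.
Since $P_{t/2}$ is self-adjoint, (c) follows.

The remaining parts use the duality argument of \cite{Ledoux}.
For $|\varphi|\le1$, parts (a) and (b) give
\[
P_t(f\varphi)-P_tf\,P_t\varphi=2\int_0^tP_s\bigl(\nabla P_{t-s}f\cdot\nabla P_{t-s}\varphi\bigr)\,ds\le C\sqrt t\,P_t|\nabla f| .
\]
Taking $\varphi=\operatorname{sign}(f-P_tf(p))$ proves (d).
If $k_t$ is the symmetric heat kernel, then $|f(q)-P_{2t}f(q)|\le\int k_t(p,q)|f(q)-P_tf(p)|\,d\mu(p)$.
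Integrating over $q$ and using (d) proves the first half of (e).
For the second half, take $t=1/2$ and note that $P_1f$ has oscillation at most $C\|\nabla f\|_1$, by (a), (c) and the diameter bound.
\end{proof}

\paragraph{Distinct classes are far apart}
Put $\kappa=\exp(K+e^K/2)$.

\begin{lemma}[Harmonic forms]\label{lem:harmonic}\leavevmode
\begin{enumerate}[(a)]
\item $|\omega_\xi|\le\kappa E(\xi)^{1/2}$ everywhere, and $E(\xi)\ge(2\kappa)^{-2}$ if $\xi\ne0$.
\item $\int\sup_{B(p,r)}|\omega_\xi|^2\,d\mu(p)\le(1+Cr^{2/3})E(\xi)$ for $0<r\le1$.
\item Smooth maps $g,g'$ with $|dg-dg'|\le A$ and $\dist(g,g')<(2\kappa^2A)^{-1}$ have the same class.
\item The number of classes with $E(\xi)\le E_0$ is bounded in terms of $K$ and $E_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Bochner's formula gives $\Delta_\mu|\omega_\xi|^2\ge-2K|\omega_\xi|^2$, and hence $|\omega_\xi|^2\le e^{2Kt}P_t|\omega_\xi|^2$.
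With $t=1$, Lemma~\ref{lem:heat}(c) gives the pointwise bound in (a).
If $|\omega_\xi|<1/2$ everywhere, then $\theta_\xi$ is not surjective, so $\xi=0$.
This proves (a).
By Lemma~\ref{lem:heat}(b), the function $P_t|\omega_\xi|^2$ is $Ct^{-1/2}E(\xi)$-Lipschitz.
Its integral is $E(\xi)$, so taking $t=r^{2/3}$ proves (b).

For (c), let $v=g-g'$ and $\xi=[v]$.
The form $\cos(2\pi v)\,dv$ is exact, so
\[
E(\xi)=\langle dv,\omega_\xi\rangle=\bigl\langle(1-\cos2\pi v)\,dv,\omega_\xi\bigr\rangle\le A\kappa E(\xi)^{1/2}\dist(g,g').
\]
Thus $E(\xi)<(2\kappa)^{-2}$ and $\xi=0$.

For (d), parts (a) and (c) show that the unit vectors $\ex(\theta_\xi)\in L^2(\mu)$ of distinct classes are at distance at least $s=(4\kappa^3\sqrt{E_0})^{-1}$.
Each is within $2\pi\sqrt{E_0/\lambda}$ of its projection to the eigenfunctions of $-\Delta_\mu$ with eigenvalue at most $\lambda$.
These span a space of dimension at most $e^\lambda\operatorname{tr}P_1\le e^\lambda\exp(e^K)$.
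Choose $\lambda$ so that the projection error is $s/3$, and bound the size of an $s/3$-separated subset of the unit ball of that space.
\end{proof}

\section{Discrete setting}
\label{sec:discrete}

We observe points $x_1,\dots,x_N\in\R^D$ with positive weights $w_i$ that sum to $1$, and we call this a weighted cloud $X$.
The estimators know $K$ and $\tau$, but they do not know $\M$ or which points are corrupted.

\paragraph{Corrupted point clouds}
Our hypothesis is deterministic.
It is a bound on the Prokhorov distance, written as a matching.

\begin{definition}\label{def:close}
The cloud $X$ is \emph{$\varepsilon$-close} to $\mu$ if there are a Borel map $T\colon\M\to\{1,\dots,N\}$ and a Borel set $Z\subset\M$ with
\[
\mu(T^{-1}(i))=w_i,\qquad\mu(Z)\le\varepsilon,\qquad|x_{Tp}-p|\le\varepsilon\quad\text{for all }p\notin Z .
\]
A map $y\colon\{1,\dots,N\}\to\R/\Z$ \emph{records} $g\colon\M\to\R/\Z$ \emph{with constant $L$} if $g$ is smooth, $|dg|\le L$, and $y(Tp)$ is within $L\varepsilon$ of $g(p)$ for all $p\notin Z$.
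\end{definition}

We fix one such pair $(T,Z)$ and regard a map $\theta$ on the cloud as the map $\theta\circ T$ on $\M$.
For two maps on the cloud, $\dist(\theta,\theta')=\sum_iw_i|\ex(\theta_i)-\ex(\theta_i')|$ can be computed from the data.

\begin{lemma}[Corrupted samples]\label{lem:sample}
Suppose that $\M$ has a Borel partition into $n$ cells of geodesic diameter at most $\varepsilon/2$.
Draw $N\ge8\varepsilon^{-2}(n+\log(1/\beta))$ independent points from $\mu$.
With probability at least $1-\beta$, every cloud with weights $1/N$ obtained by replacing at most $\varepsilon N/2$ points arbitrarily and moving the others by at most $\varepsilon/2$ is $\varepsilon$-close to $\mu$.
If $|dg|\le L$, then values of $g$ measured with error at most $L\varepsilon/2$ at the unreplaced sample points, and arbitrary elsewhere, record $g$ with constant $L$.
\end{lemma}
\begin{proof}
The total variation distance between the cell frequencies and the cell masses has mean at most $\frac12\sqrt{n/N}\le\varepsilon/4$.
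By McDiarmid's inequality, it exceeds $\varepsilon/2$ with probability at most $\exp(-N\varepsilon^2/8)\le\beta$.
In each cell, take a subset whose mass is the smaller of the frequency and the mass, and share it equally among the sample points of that cell.
Distribute the remainder of $\M$ so that every point receives mass $1/N$.
Let $Z$ consist of this remainder and the preimages of the replaced points.
\end{proof}

\paragraph{A trimmed energy on cochains}
Fix $0<\zeta\le1/10$ and set
\begin{equation}\label{eq:scales}
h=\zeta\tau,\qquad\varepsilon=\zeta h=\zeta^2\tau .
\end{equation}
We join $i\ne j$ by an edge if $|x_i-x_j|\le h$.
No triangles will be needed.
An energy that sums squares over edges lets one outlier spoil all its neighbours.
We instead charge the vertices, and we allow a small budget of arbitrarily steep slopes.
For a real or complex $1$-cochain $c$ and a level $\Lambda\ge2$, the \emph{trimmed energy} $\En_\Lambda(c)$ is the minimum of $\sum_iw_ia_i^2$ subject to
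\begin{equation}\label{eq:trimmed}
\begin{gathered}
0\le a_i\le\Lambda,\qquad b_i\ge0,\qquad\sum_iw_ib_i\le6\Lambda\zeta,\\
|c(i,j)|\le\frac h2\,(a_i+b_i+a_j+b_j)\quad\text{on every edge.}
\end{gathered}
\end{equation}
It is $+\infty$ if these constraints are infeasible.
A jump of size one costs a slope of order $1/h$.
The budget can therefore absorb a mass of order $\zeta h$, which is where the linear dependence on $\tau$ comes from.

\paragraph{Almost harmonic representatives of dictionary elements}
For a circle-valued map $y$ on the cloud, let $\omega(y)(i,j)\in(-1/2,1/2]$ represent $y_j-y_i$, as in \cite{GM}.
For a real function $f$, let $df(i,j)=f_j-f_i$.
Define
\begin{equation}\label{eq:qp}
H(y)=\min\bigl\{\En_\Lambda(\omega(y)+df):\ |f_i|\le\Lambda\text{ for all }i\bigr\}.
\end{equation}
This is a convex quadratic program in $3N$ variables.
Its optimal cochain is our almost harmonic representative, and it need not be a cocycle.
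For recorded angles $y_1,\dots,y_J$, set
\[
\widehat Q_{jj}=H(y_j),\qquad\widehat Q_{jk}=\tfrac12\bigl(H(y_j+y_k)-H(y_j)-H(y_k)\bigr)\quad(j\ne k).
\]
The target is the Gram matrix $Q_{jk}=\langle\omega_{[g_j]},\omega_{[g_k]}\rangle$.

\begin{theorem}[Robust dictionary selection]\label{thm:dictionary}
For $K\ge0$ and $L\ge1$ there are $\zeta_0,C>0$, depending only on $K$ and $L$, with the following property.
Let $(\M,\mu)\in\mathfrak M(K,\tau)$, let $\zeta\le\zeta_0$, and let $X$ be $\zeta^2\tau$-close to $\mu$.
Let $y_1,\dots,y_J$ record $g_1,\dots,g_J$ with constant $L$, and take $\Lambda=4\kappa L$.
\begin{enumerate}
\item We have $|\widehat Q_{jk}-Q_{jk}|\le C\zeta^{2/3}$.
If $f_j$ is a minimiser in $H(y_j)$, then $\dist(y_j+f_j,\theta)\le C\zeta^{1/3}$ for some harmonic coordinate $\theta$ of $[g_j]$.
\item The matrix $\widehat Q$ determines exactly which subsets of the classes $[g_j]$ are linearly independent.
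It also determines exactly the rational coefficients of each $[g_j]$ in any basis of their span chosen from the dictionary.
\item Suppose also that $\|\Hess g_j\|_{\mathrm{op}}\le L$ and $|\Delta_\mu g_j|\le L$ for all $j$.
Then the costs $\widehat c_j=\En_\Lambda(\omega(y_j))$ satisfy $|\widehat c_j-E(g_j)|\le C\zeta$.
Greedy selection with these costs returns a basis of the span of the dictionary classes whose total energy is within $C\zeta$ of the minimum over all such bases from the dictionary.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dictionary}.
Sampling the harmonic form gives an upper bound for $H(y)$.
For the lower bound, we turn any feasible cochain into a closed form on $\M$ with almost the same slopes.
This step uses suprema and infima over balls instead of averages, so it never compares volumes of balls and loses no factor depending on $d$.

\paragraph{Almost circular coordinates}
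Without a dictionary, we have to recognise maps on the cloud that approximate a circular coordinate on $\M$.
For a circle-valued map $\theta$ on the cloud, put
\[
\Fn_\Lambda(\theta)=\min\Bigl\{\En_\Lambda\Bigl(\frac{du}{2\pi}\Bigr):\ u\in\mathbb C^N,\ |u_i|\le1,\ \sum_iw_i|u_i-\ex(\theta_i)|\le\zeta\Bigr\}.
\]
This is a second-order cone program.
We call $\theta$ an \emph{almost circular coordinate} at level $\Lambda$ if the value is finite.

A finite list of maps on the cloud is \emph{complete} if, for every smooth $g$ with $|dg|\le2\Lambda$, it contains a map $\theta$ with $\dist(\theta,g)\le\zeta/2$.
For small $\zeta$, the list of all maps with values in $n^{-1}\Z/\Z$, where $n=\lceil16/\zeta\rceil$, is complete; see Appendix~\ref{app:main}.

\begin{algorithm}[ht]
\caption{Harmonic coordinates from a corrupted cloud}\label{alg:main}
\begin{algorithmic}[1]
\Require Weighted cloud $X$; parameters $K,\tau,E_0,\zeta$; a complete list for $\Lambda=2\kappa\sqrt{E_0+2}$
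\State Keep the maps $\theta$ in the list with $\Fn_{4\Lambda}(\theta)<\infty$
\State Link two of them if $\dist(\theta,\theta')\le(40\kappa^2\Lambda)^{-1}$
\ForAll{connected components of the resulting graph}
\State Choose a member $\theta$ that minimises $\Fn_\Lambda$
\State Output $(\theta,\Fn_\Lambda(\theta))$ if $\Fn_\Lambda(\theta)\le E_0+1$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Dimension-free recovery]\label{thm:main}
For $K\ge0$, $E_0\ge1$ and $0<\delta<1$ there is $c_*>0$, depending only on these three numbers, with the following property.
Let $(\M,\mu)\in\mathfrak M(K,\tau)$ and let $X$ be $c_*\tau$-close to $\mu$.
Run Algorithm~\ref{alg:main} with $\zeta=\sqrt{c_*}$ and any complete list, and let $(\theta_1,\widehat E_1),\dots,(\theta_n,\widehat E_n)$ be its output.
Then there are pairwise distinct classes $\xi_1,\dots,\xi_n\in H^1(\M;\Z)$ and harmonic coordinates $\theta_{\xi_k}$ such that
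\begin{enumerate}
\item every class of energy at most $E_0$ is among the $\xi_k$;
\item $\dist(\theta_k,\theta_{\xi_k})\le\delta$ and $|\widehat E_k-E(\xi_k)|\le\delta$ for every $k$.
\end{enumerate}
One can take $c_*=\exp(-C\delta^{-4})$ with $C=C(K,E_0)$.
\end{theorem}

Thus the adversary can neither hide a class of energy at most $E_0$ nor create a false one.
The proof is in Appendix~\ref{app:main}.
Its main step shows that the heat flow on $\M$ turns $\ex(\theta)$, for an almost circular coordinate $\theta$, into a function that vanishes nowhere, not even on the corrupted set.
The argument of this function has a cohomology class, and Lemma~\ref{lem:harmonic}(c) shows that the class is constant on each component.

\paragraph{Finding candidates by linear programming}
We can build a short complete list from estimates of geodesic distances.
Outliers shorten graph distances by forming bridges.
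We therefore place tolls $b_i\ge0$ on the vertices and make the average distance as large as possible:
\begin{equation}\label{eq:lp}
\begin{gathered}
\text{maximise }\sum_{i,j}w_iw_j\ell_{ij}\quad\text{subject to}\quad0\le\ell_{ij}\le1,\quad\ell_{ii}=0,\quad\sum_iw_ib_i\le\varepsilon,\\
\ell_{ik}\le\ell_{ij}+h+b_j+b_k\quad\text{for all $i$ and all adjacent $j,k$.}
\end{gathered}
\end{equation}
The budget is large enough to close every bridge.
It is too small to delay a typical pair of points noticeably, because geodesics spread over the manifold.

\begin{theorem}[Convex programs suffice in fixed dimension]\label{thm:lp}
Let $(\M,\mu)\in\mathfrak M(K,\tau)$ have dimension $d$.
Assume also that $\Ric\ge-K$ and $\max V-\min V\le K$, which is automatic for the uniform measure.
\begin{enumerate}
\item If $X$ is $\zeta^2\tau$-close to $\mu$, then every solution of \eqref{eq:lp} satisfies
\[
\iint|\ell_{Tp,Tq}-d_\M(p,q)|\,d\mu(p)\,d\mu(q)\le C(d,K)\,\zeta .
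\]
\item There are $c',n'>0$, depending only on $d,K,E_0,\delta$, such that if $X$ is $c'\tau$-close to $\mu$, a randomised algorithm achieves the conclusions of Theorem~\ref{thm:main} with probability at least $0.99$.
It solves one linear program and at most $n'$ second-order cone programs, each of size $O(N^3)$.
On the same event, it recovers the Vietoris--Rips persistence diagrams of $(\M,d_\M)$ in all degrees, up to bottleneck distance $\delta$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:lp}.

\section{Examples}
\label{sec:examples}

\subsection{Two manifolds that no estimator can tell apart}

\begin{theorem}[The order $\tau$ is optimal]\label{thm:lower}
There are absolute constants $C,L,E_0,\delta_0,\tau_0>0$ such that the following holds for all $d\ge1$ and $\tau\le\tau_0$.
There are $d$-dimensional manifolds $\M_0,\M_1$ in $\mathfrak M(0,\tau)$, with uniform measures, and one weighted cloud that is $C\tau$-close to both, such that
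\begin{enumerate}
\item one map on the cloud records, with constant $L$, both a non-trivial angle on $\M_0$ and a trivial angle on $\M_1$;
\item no output satisfies the conclusions of Theorem~\ref{thm:main}, with $\delta=\delta_0$, for both manifolds.
\end{enumerate}
\end{theorem}
\begin{proof}
Take four rays from the origin of $\R^3$ through the vertices of a regular tetrahedron.
Fix two disjoint smooth embedded curves that agree with these rays outside the unit ball, one joining ray $2$ to ray $3$ and the other joining ray $4$ to ray $1$.
By Federer's formula \cite[Theorem~4.18]{Federer}, the reach is the infimum over $p\ne q$ of $|p-q|^2$ divided by twice the distance from $q$ to the tangent line at $p$.
Hence the union of the two curves has a positive reach $\rho$.
Scale it by $\tau/\rho$.

Cut the rays at a fixed small radius.
Outside that radius, continue them smoothly by fixed disjoint arcs, $I$ from ray $1$ to ray $2$ and $I'$ from ray $3$ to ray $4$.
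For small $\tau$ we obtain a closed curve $\Gamma_0$, which has reach at least $\tau$ by the same formula.
We arrange that its length $\ell$ lies between an absolute positive constant and $1$.

Inside the ball of radius $\tau/\rho$, apply the reflection that exchanges rays $3$ and $4$.
This gives a closed curve $\Gamma_1$ with the same length and the same reach bound.
The curve $\Gamma_0$ traverses $I$ and $I'$ forwards, whereas $\Gamma_1$ traverses $I$ forwards and $I'$ backwards.
Put $\M_k=\Gamma_k\times S$, where $S$ is the round $(d-1)$-sphere of radius $1/8$, or a point if $d=1$.
Both manifolds belong to $\mathfrak M(0,\tau)$.

The local reflection defines a measure-preserving map $\Phi\colon\M_1\to\M_0$.
It moves only a set of mass $O(\tau)$, and it moves that set by $O(\tau)$.
Discretise $\M_0$ finely, with matching $T_0$, and let $T_1=T_0\circ\Phi$.
The resulting cloud is $C\tau$-close to both manifolds.
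Outliers alone, or displacements alone, account for the difference.

A fixed smooth angle that winds once along each of $I$ and $I'$, and is zero elsewhere, has degree $2$ on $\Gamma_0$ and degree $0$ on $\Gamma_1$.
This proves (1).

For (2), the arc-length coordinate of $\Gamma_0$ is harmonic on $\M_0$.
It has energy $\ell^{-2}\le E_0$ and slope $1/\ell$ on both arcs.
Along each copy of $\Gamma_1$, any harmonic coordinate of $\M_1$ has slopes $m/\ell$ on $I$ and $-m/\ell$ on $I'$, for some $m\in\Z$.
On one of the two arcs, the difference of the coordinates is therefore linear with slope at least $1/\ell$ in absolute value.
Their distance, integrated over $(I\cup I')\times S$, is thus bounded below by an absolute constant.
Since $T_0=T_1$ there, no map on the cloud is $\delta_0$-close to both.
\end{proof}

\subsection{A loop that density thresholds lose}

The multicover bifiltration of a probability measure $\nu$ on $\R^D$ consists of the sets
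\[
\mathcal B_{r,m}(\nu)=\bigl\{x:\ \nu(\{z:|z-x|\le r\})\ge m\bigr\}.
\]
It contains every choice of radius and density threshold.

\begin{proposition}\label{prop:density}
Let $d\ge3$ and let $\tau$ be small in terms of $d$.
There are a $d$-dimensional $(\M,\mu)\in\mathfrak M(0,\tau)$, with $H^1(\M;\Z)\cong\Z$ generated by a class of energy at most $4$, and a probability measure $\nu=(1-\eta)\mu+\eta\lambda$ with $\eta=C_d\tau^{d-1}$, such that the following holds.
Whenever $\M\subset\mathcal B_{r,m}(\nu)$, the map $H_1(\M)\to H_1(\mathcal B_{2r,m}(\nu))$ is zero.
\end{proposition}
\begin{proof}
Let $\Gamma\subset\R^2$ be a smooth convex curve made of two parallel segments of length $1/4$ at distance $4\tau$, joined by caps of length $O(\tau)$ and curvature at most $1/\tau$.
Let $\Omega$ be the region that it bounds.
Take $\M=\Gamma\times S$ with $S$ as above and with the uniform measure.
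Let $\lambda$ be normalised area on $\Omega\times\{s\}$, for some $s\in S$.
It suffices to show that this disc lies in $\mathcal B_{2r,m}(\nu)$.

If $r>2\tau$, every point of the disc is within $r$ of $\M$, and the claim follows.
If $r\le2\tau$, a ball of radius $r$ centred on $\Gamma\times\{-s\}$ has mass at most $C_d'r^d$, so $m\le C_d'r^d$.
A ball of radius $r$ centred on the disc has mass at least $c\eta r^2/\tau$, with $c>0$ absolute.
This is at least $C'_dr^d$ when $C_d$ is large enough.
\end{proof}

For small $\tau$ we have $\eta\le c_*\tau$.
Theorem~\ref{thm:main} therefore recovers this loop from any sufficiently fine discretisation of $\nu$.

\section{Discussion}
\label{sec:discussion}

\paragraph{Summary}
Under a diameter bound and a lower bound on weighted Ricci curvature, we have shown the following.
\begin{enumerate}
\item Harmonic coordinates of bounded energy tolerate adversarial corruption of order $\tau$, uniformly in the dimension, and this order is optimal.
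\item For a Lipschitz dictionary, quadratic programs on the neighbourhood graph reach this tolerance and recover the cohomological relations exactly.
\item In fixed dimension, with the additional bounds of Theorem~\ref{thm:lp}, convex programs reach it without a dictionary.
\end{enumerate}

\paragraph{Limitations}
The tolerance is dimension-free, but the sample size in Lemma~\ref{lem:sample} is not.
The constants deteriorate quickly with $K$, $E_0$ and $1/\delta$, and we have neither optimised them nor tested the estimators numerically.
Theorem~\ref{thm:main} does not promise to find classes of energy above $E_0$.
Our energies refer to $\mu$, so they agree with those of \cite{GM}, up to normalisation, for uniform sampling.
Density-corrected weights are covered whenever the weighted cloud is close to normalised volume, but we do not estimate such weights from corrupted data.

\paragraph{Future work}
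We do not know whether the dimension-free tolerance can be reached in polynomial time without a dictionary.
The optimal estimation error as a function of $\varepsilon/\tau$ is also open.

\appendix

\section{Proof of robust dictionary selection}
\label{app:dictionary}

We use the scales \eqref{eq:scales}.
Call a vertex $i$ \emph{good} if $T^{-1}(i)\setminus Z$ is non-empty, and then choose a point $p_i$ in this set.
The other vertices are \emph{bad}, and their total weight is at most $\varepsilon$.
Definition~\ref{def:close} and \eqref{eq:reach} give three facts:
\begin{align}
&d_\M(p,p_{Tp})\le3\varepsilon&&\text{if }p\notin Z;\label{eq:f1}\\
&d_\M(p_i,p_j)\le(1+3\zeta)h&&\text{if $i,j$ are good and adjacent;}\label{eq:f2}\\
&\text{$Tp$ and $Tq$ are equal or adjacent}&&\text{if $p,q\notin Z$ and }d_\M(p,q)\le(1-2\zeta)h.\label{eq:f3}
\end{align}
We set $c(i,i)=0$ for every cochain.
In Steps 1 and 2, the constants $C$ are absolute.

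\paragraph{Step 1: From the manifold to the cloud}

\begin{lemma}\label{lem:test}
Let $\alpha$ be a continuous $1$-form with $|\alpha|\le\Lambda/2$.
Let $c$ be a cochain with $|c|\le3\Lambda$ such that, for adjacent good vertices,
\[
|c(i,j)|\le\int_{\gamma_{ij}}|\alpha|\,ds+\Lambda\varepsilon,
\]
where $\gamma_{ij}$ is a minimising geodesic from $p_i$ to $p_j$. Then
\[
\En_\Lambda(c)\le\int\sup_{B(p,2h)}|\alpha|^2\,d\mu(p)+C\Lambda^2\zeta .
\]
\end{lemma}
\begin{proof}
For good $i$, set $b_i=0$ and $a_i=(1+3\zeta)\sup_{B(p_i,h)}|\alpha|+\Lambda\zeta\le\Lambda$.
For bad $i$, set $a_i=0$ and $b_i=6\Lambda/h$.
Then $\sum w_ib_i\le6\Lambda\zeta$, and the edge constraint holds whenever an endpoint is bad.
For two good endpoints, split $\gamma_{ij}$ at its midpoint and use \eqref{eq:f2}.
Finally, \eqref{eq:f1} gives $B(p_{Tp},h)\subset B(p,2h)$ for $p\notin Z$, and $Z$ contributes at most $\Lambda^2\varepsilon$ to $\sum w_ia_i^2=\int a_{Tp}^2\,d\mu(p)$.
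\end{proof}

\paragraph{Step 2: From the cloud to the manifold}

\begin{lemma}[Regularisation]\label{lem:regularise}
On a complete connected Riemannian manifold, let $U$ be a real function and let $\varrho\ge0$ be bounded.
Let $0<r<R$, and suppose that
\[
|U(p)-U(q)|\le\varrho(p)+\varrho(q)\qquad\text{whenever }d(p,q)\le2R .
\]
Then there is a Lipschitz function $F$ with $|F-U|\le\varrho$ everywhere and $|\nabla F|\le\varrho/r$ almost everywhere.
Any isometry that preserves $\varrho$ and changes $U$ by a constant changes $F$ by the same constant.
\end{lemma}
\begin{proof}
Let $G(x)=\inf_{q\in B(x,R)}(U(q)+\varrho(q))$.
Any two points of $B(x,R)$ satisfy the hypothesis, so
\begin{equation}\label{eq:G}
|G(x)-U(p)|\le\varrho(p)\qquad\text{if }d(x,p)\le R .
\end{equation}
Set $G_u(p)=\sup_{B(p,u)}G$ for $u\ge0$ and $G_u(p)=\inf_{B(p,-u)}G$ for $u\le0$.
This is non-decreasing in $u$, and by \eqref{eq:G} it is within $\varrho(p)$ of $U(p)$ for $|u|\le R$.
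If $d(p,q)=s$, then
\begin{equation}\label{eq:shift}
G_u(q)\le G_{u+s}(p)\qquad\text{for all }u .
\end{equation}
For $u\ge0$ and for $u+s\le0$, this follows from an inclusion of balls.
In the remaining case, $B(q,-u)$ and $B(p,u+s)$ meet on a geodesic from $p$ to $q$.

Define $F(p)=\frac1{2r}\int_{-r}^rG_u(p)\,du$.
Then $|F-U|\le\varrho$.
For $s\le R-r$, \eqref{eq:shift} gives
\[
F(q)-F(p)\le\frac1{2r}\int_0^s\bigl(G_{r+v}(p)-G_{-r+v}(p)\bigr)\,dv\le\frac{s\,\varrho(p)}r .
\]
The inequality $G_u(q)\ge G_{u-s}(p)$ bounds $F(p)-F(q)$ by the same quantity.
This proves that $F$ is Lipschitz with the stated gradient bound.
The last assertion follows from the formulas for $G$ and $F$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $(a,b)$ satisfy \eqref{eq:trimmed} for a cochain $c$.
Let $g\colon\M\to\R/\Z$ be smooth with $|dg|\le\Lambda$, and let $U\colon\M\to[-2\Lambda,2\Lambda]$ be measurable.
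Suppose that
\[
\Bigl|\int_\gamma dg+U(q)-U(p)\Bigr|\le|c(Tp,Tq)|
\]
for every path $\gamma$ of length at most $(1-2\zeta)h$ from $p\notin Z$ to $q\notin Z$.
Then there are a Lipschitz function $F$ and a function $b'\ge0$ on $\M$ with
\[
\|F-U\|_1\le C\Lambda\zeta,\qquad|dg+dF|\le a\circ T+b'\ \text{ a.e.},\qquad\|b'\|_1\le C\Lambda\zeta .
\]
\end{lemma}
\begin{proof}
On the universal cover, $g$ lifts to a real function $\tilde g$.
Apply Lemma~\ref{lem:regularise} there to $\tilde g+U$, with
\[
\varrho=\tfrac h2(a+b)\circ T+5\Lambda\one_Z,\qquad2R=(1-2\zeta)h,\qquad2r=(1-3\zeta)h .
\]
Its hypothesis follows from \eqref{eq:f3} and \eqref{eq:trimmed} if neither point lies over $Z$.
Otherwise it holds because the difference is at most $\Lambda h+4\Lambda\le5\Lambda$.
By equivariance under deck transformations, the resulting function is $\tilde g+F$ for a function $F$ on $\M$.
We have $\|\varrho\|_1\le C\Lambda h\le C\Lambda\zeta$.
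Finally,
\[
b'=\frac\varrho r-a\circ T=\frac{3\zeta\,a\circ T+b\circ T+10\Lambda h^{-1}\one_Z}{1-3\zeta}
\]
has integral at most $C\Lambda\zeta$.
\end{proof}

\paragraph{Step 3: The value and the minimiser of the program}
From now on, $C$ depends on $K$ and $L$, and $\zeta$ is small in terms of them.
Let $y$ record $g$ with constant $2L$, which covers both $y_j$ and $y_j+y_k$.
Put $\xi=[g]$ and write $\omega_\xi=dg+d\varphi$.
Since $E(\xi)\le4L^2$, Lemma~\ref{lem:harmonic}(a) gives $|\omega_\xi|\le\Lambda/2$.
Hence $|d\varphi|\le\Lambda$, and we may normalise $\varphi$ so that $|\varphi|\le\Lambda/2$.

Let $v(p)\in(-1/2,1/2]$ represent $y(Tp)-g(p)$, so that $|v|\le2L\varepsilon$ outside $Z$.
For a path $\gamma$ of length at most $2h$ from $p\notin Z$ to $q\notin Z$, with $Tp$ and $Tq$ equal or adjacent,
\begin{equation}\label{eq:unwrap}
\omega(y)(Tp,Tq)=\int_\gamma dg+v(q)-v(p).
\end{equation}
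Indeed, the two sides agree modulo $1$, and the right side is smaller than $1/2$ in absolute value.

For the upper bound, take $f_i=\varphi(p_i)-v(p_i)$ at good vertices and $f_i=0$ at bad ones.
Then $|f_i|\le\Lambda$, and the cochain $\omega(y)+df$ is bounded by $3\Lambda$.
By \eqref{eq:unwrap}, it equals $\int_{\gamma_{ij}}\omega_\xi$ between adjacent good vertices.
Lemmas~\ref{lem:test} and~\ref{lem:harmonic}(b) give
\begin{equation}\label{eq:upper}
H(y)\le E(\xi)+C\zeta^{2/3}.
\end{equation}

For the lower bound, let $(f,a,b)$ be optimal.
By \eqref{eq:unwrap}, Lemma~\ref{lem:transfer} applies to $U=v+f\circ T$ and $c=\omega(y)+df$.
Split the resulting form as $dg+dF=\alpha_1+\alpha_2$, with $|\alpha_1|\le a\circ T$ and $|\alpha_2|\le b'$.
Since $\langle dg+dF,\omega_\xi\rangle=E(\xi)$, we obtain
\begin{equation}\label{eq:calibrate}
\|\alpha_1-\omega_\xi\|_2^2=\|\alpha_1\|_2^2-E(\xi)+2\langle\alpha_2,\omega_\xi\rangle\le H(y)-E(\xi)+C\zeta .
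\end{equation}
Together with \eqref{eq:upper}, this shows that $|H(y)-E(\xi)|\le C\zeta^{2/3}$.
Polarisation gives the bound on $\widehat Q-Q$.

It also shows that $\|d(F-\varphi)\|_1\le\|\alpha_1-\omega_\xi\|_2+\|\alpha_2\|_1\le C\zeta^{1/3}$.
By Lemma~\ref{lem:heat}(e) and $\|F-U\|_1\le C\zeta$, there is a constant $m$ with $\|U-\varphi-m\|_1\le C\zeta^{1/3}$.
Now $(y+f)\circ T=g+U$ modulo $1$, and $g+\varphi+m$ is a harmonic coordinate.
This proves part (1).

\paragraph{Step 4: Exact relations}
By Lemma~\ref{lem:harmonic}(d), an independent set of dictionary classes has at most $n_0=n_0(K,L)$ elements.
Consider any sublattice of $H^1(\M;\Z)$ of rank $k$.
Its non-zero vectors have squared norm at least $(2\kappa)^{-2}$.
By Minkowski's first theorem, its Gram determinant is therefore at least $(4\kappa^2k)^{-k}$.
So for a set $S$ of $k\le n_0$ dictionary elements, $\det Q_{SS}$ is either $0$ or at least this number.
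The entries of $Q$ are bounded by $L^2$.
For small $\zeta_0$, comparing $\det\widehat Q_{SS}$ with half the lower bound thus decides independence.

If $S$ is a basis of the span, the coefficients of $[g_j]$ are $Q_{SS}^{-1}Q_{Sj}$.
Their denominators divide the index of the lattice generated by $S$ in the lattice of all integer classes in its span.
By Hadamard's inequality and the determinant bound, this index is at most $(4\kappa^2kL^2)^{k/2}$.
The estimate $\widehat Q_{SS}^{-1}\widehat Q_{Sj}$ has error at most $C\zeta^{2/3}$, so rounding to the nearest such fraction is exact for small $\zeta_0$.
This proves part (2).

\paragraph{Step 5: Costs}
Let $g=g_j$ and $y=y_j$.
By \eqref{eq:unwrap}, Lemma~\ref{lem:test} applies to $c=\omega(y)$ and $\alpha=dg$.
The Hessian bound gives $\sup_{B(p,2h)}|dg|\le|dg|(p)+2Lh$, so $\widehat c_j\le E(g)+C\zeta$.

Conversely, apply Lemma~\ref{lem:transfer} with $U=v$ and optimal $(a,b)$.
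Then $\|F\|_1\le C\zeta$, and
\[
\langle dg+dF,dg\rangle=E(g)-\int F\,\Delta_\mu g\,d\mu\ge E(g)-C\zeta .
\]
Splitting the form as in \eqref{eq:calibrate} gives $0\le\|\alpha_1-dg\|_2^2\le\widehat c_j-E(g)+C\zeta$.
Since independence is decided exactly, the greedy algorithm minimises the estimated cost over all bases \cite{Edmonds}.
A basis has at most $n_0$ elements, so its estimated and true costs differ by at most $C\zeta$.
This completes the proof of Theorem~\ref{thm:dictionary}.\qed

\section{Proof of dimension-free recovery}
\label{app:main}

Here $\Lambda=2\kappa\sqrt{E_0+2}$, the constants $C$ depend only on $K$ and $E_0$, and $\zeta$ is small in terms of these two numbers.
Let $\Lambda'$ denote either $\Lambda$ or $4\Lambda$, and note that $\Fn_{4\Lambda}\le\Fn_\Lambda$.
Put $t=2e^K/\log(1/\zeta)$.
For small $\zeta$ we have $\zeta^{1/2}\le t\le1/2$, and Lemma~\ref{lem:heat}(c) gives
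\begin{equation}\label{eq:ultra}
\|P_{2t}\varphi\|_\infty\le\|P_t\varphi\|_\infty\le\zeta^{-1/2}\|\varphi\|_1 .
\end{equation}

\paragraph{Step 1: Smooth maps give almost circular coordinates}
Let $g$ be smooth with $|dg|\le\Lambda'/2$.
Set $u_i=\ex(g(p_i))$ at good vertices and $u_i=1$ at bad ones.
By \eqref{eq:f1},
\[
\|u\circ T-\ex(g)\|_1\le3\pi\Lambda'\varepsilon+2\varepsilon\le\zeta/4 .
\]
Rounding the arguments of the $u_i$ to $n^{-1}\Z/\Z$, with $n=\lceil16/\zeta\rceil$, adds at most $\pi/n\le\zeta/4$.
Taking $\Lambda'=4\Lambda$ shows that the exhaustive list is complete.
Moreover, if $\dist(\theta,g)\le\zeta/2$, then $u$ is admissible for $\Fn_{\Lambda'}(\theta)$, and Lemma~\ref{lem:test} yields
\begin{equation}\label{eq:Fupper}
\Fn_{\Lambda'}(\theta)\le\int\sup_{B(p,2h)}|dg|^2\,d\mu(p)+C\zeta .
\end{equation}

\paragraph{Step 2: Almost circular coordinates round to smooth maps}

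\begin{proposition}[Rounding]\label{prop:round}
Suppose that $\Fn_{\Lambda'}(\theta)<\infty$.
Then $W=P_{2t}\,\ex(\theta\circ T)$ vanishes nowhere, and the smooth map $\theta^\sharp$ defined by $\ex(\theta^\sharp)=W/|W|$ satisfies
\[
\dist(\theta,\theta^\sharp)\le C\sqrt t,\qquad|d\theta^\sharp|\le\Lambda'+C\sqrt t,\qquad E(\theta^\sharp)\le\Fn_{\Lambda'}(\theta)+C\sqrt t .
\]
\end{proposition}
\begin{proof}
Let $(u,a,b)$ be optimal and put $Y=\ex(\theta\circ T)$.
For a unit complex number $z$, let $Y_z=\operatorname{Re}(\bar zY)/2\pi$.
Apply Lemma~\ref{lem:transfer} at level $\Lambda'$, with $g=0$, $c=du/2\pi$ and $U=\operatorname{Re}(\bar z\,u\circ T)/2\pi$.
Since $\|U-Y_z\|_1\le\zeta$, we obtain a Lipschitz function $F_z$ with
\[
\|F_z-Y_z\|_1\le C\zeta,\qquad|\nabla F_z|\le a\circ T+b',\qquad\|b'\|_1\le C\zeta .
\]
By \eqref{eq:ultra}, the following bounds hold at every point of $\M$:
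\begin{equation}\label{eq:pointwise}
P_t|F_z-Y_z|\le C\zeta^{1/2},\qquad P_{2t}|\nabla F_z|\le P_{2t}(a\circ T)+C\zeta^{1/2}\le C .
\end{equation}

We first bound $|W|$ from below.
Apply Lemma~\ref{lem:heat}(d) at time $2t$ to $F_1$ and $F_{\mathrm i}$.
Then replace them by $Y_1$ and $Y_{\mathrm i}$, using \eqref{eq:pointwise}.
Because $|Y|=1$, we get
\begin{equation}\label{eq:modulus}
0\le1-|W(p)|\le P_{2t}\bigl(|Y-W(p)|\bigr)(p)\le C\sqrt t\qquad\text{for every }p\in\M .
\end{equation}
In particular $W$ vanishes nowhere.
In the same way, Lemma~\ref{lem:heat}(e) gives $\|Y-W\|_1\le C\sqrt t$.
With \eqref{eq:modulus}, this proves the bound on $\dist(\theta,\theta^\sharp)$.

Next, Lemma~\ref{lem:heat}(a), (b) and \eqref{eq:pointwise} show that, uniformly in $z$,
\[
|\nabla P_{2t}Y_z|\le e^{2Kt}P_{2t}|\nabla F_z|+Ct^{-1/2}\|P_t(F_z-Y_z)\|_\infty\le P_{2t}(a\circ T)+C\sqrt t .
\]
At a given point $p$, choose $z=\mathrm iW(p)/|W(p)|$.
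Then $|d\theta^\sharp|(p)=|\nabla P_{2t}Y_z|(p)/|W(p)|$.
By \eqref{eq:modulus}, it follows that
\[
|d\theta^\sharp|\le P_{2t}(a\circ T)+C\sqrt t .
\]
The two remaining claims follow from $a\le\Lambda'$ and $\|P_{2t}(a\circ T)\|_2^2\le\sum_iw_ia_i^2$.
\end{proof}

\paragraph{Step 3: Components correspond to classes}
The map $\theta^\sharp$ does not depend on the level, and we call $[\theta^\sharp]$ the class of $\theta$.

\emph{Linked maps have the same class.}
If $\theta$ and $\theta'$ are linked in Algorithm~\ref{alg:main}, then Proposition~\ref{prop:round} gives $|d\theta^\sharp-d\theta'^\sharp|\le10\Lambda$ and
\[
\dist(\theta^\sharp,\theta'^\sharp)\le(40\kappa^2\Lambda)^{-1}+C\sqrt t<(20\kappa^2\Lambda)^{-1}.
\]
So Lemma~\ref{lem:harmonic}(c) applies.

\emph{Members of the list with finite $\Fn_\Lambda$ and equal class lie in one component.}
Write $\theta'^\sharp=\theta^\sharp+f$ with $f$ real.
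The maps $g_s=\theta^\sharp+sf$, $0\le s\le1$, satisfy $|dg_s|\le2\Lambda$ by convexity.
Subdivide $[0,1]$ so that consecutive maps are within $\zeta$ of each other, and choose a member of the list within $\zeta/2$ of each of them.
These members have finite $\Fn_{4\Lambda}$ by \eqref{eq:Fupper}.
Consecutive ones are within $2\zeta$, and the first and last are within $C\sqrt t$ of $\theta$ and $\theta'$.
For small $\zeta$, they therefore form a chain of links from $\theta$ to $\theta'$.

\paragraph{Step 4: Minimisers are almost harmonic}
Let $\xi$ be a class with $E(\xi)\le E_0+2$.
Then $|\omega_\xi|\le\Lambda/2$ by Lemma~\ref{lem:harmonic}(a).
Take a member $\vartheta$ of the list within $\zeta/2$ of $\theta_\xi$.
By \eqref{eq:Fupper} and Lemma~\ref{lem:harmonic}(b),
\begin{equation}\label{eq:competitor}
\Fn_\Lambda(\vartheta)\le E(\xi)+C\zeta^{2/3}.
\end{equation}
By Proposition~\ref{prop:round} and Lemma~\ref{lem:harmonic}(c), the class of $\vartheta$ is $\xi$.
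If $E(\xi)\le E_0$, the component of $\vartheta$ therefore produces an output of class $\xi$.
This proves conclusion (1).
By Step 3, different outputs have different classes.

Now let $(\theta,\widehat E)$ be any output, and let $\xi$ be its class.
Proposition~\ref{prop:round} gives
\[
E(\xi)\le E(\theta^\sharp)\le\widehat E+C\sqrt t\le E_0+2 .
\]
The map $\vartheta$ in \eqref{eq:competitor} then lies in the same component as $\theta$, so $\widehat E\le E(\xi)+C\zeta^{2/3}$.
Thus $|\widehat E-E(\xi)|\le C\sqrt t$.
Writing $\theta^\sharp=\theta_\xi+f$, we get $\|df\|_2^2\le C\sqrt t$ from \eqref{eq:pythagoras}.
By Lemma~\ref{lem:heat}(e), after adding a constant to $\theta_\xi$,
\[
\dist(\theta,\theta_\xi)\le Ct^{1/4}.
\]
Both errors are at most $\delta$ once $\log(1/\zeta)\ge C\delta^{-4}$.
This proves Theorem~\ref{thm:main}.\qed

\section{Proof of the linear programming guarantee}
\label{app:lp}

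Here $C$ depends on $d$ and $K$.
For a feasible point of \eqref{eq:lp}, put $\err(p,q)=\ell_{Tp,Tq}-d_\M(p,q)$, so that $|\err|\le1$.
Almost every pair $p,q$ is joined by a unique minimising unit-speed geodesic $\gamma_{pq}$.
The segment inequality \cite[Theorem~2.11]{CC}, together with the bound on the oscillation of $V$, says that
\begin{equation}\label{eq:segment}
\iint\Bigl(\int_{\gamma_{pq}}\varphi\,ds\Bigr)d\mu(p)\,d\mu(q)\le C\|\varphi\|_1\qquad\text{for all Borel }\varphi\ge0 .
\end{equation}

\paragraph{Step 1: No feasible point overestimates by much}
Let $p,q\notin Z$ and $s=(1-2\zeta)h$.
For an offset $u\in[0,s)$, mark the points $\gamma_{pq}(u),\gamma_{pq}(u+s),\dots$, and let $n(u)$ be their number.
If none lies in $Z$, then by \eqref{eq:f3} their images under $T$ form a walk from $Tp$ to $Tq$.
Summing the constraints along it gives
\[
\ell_{Tp,Tq}\le(n(u)+1)h+b_{Tp}+b_{Tq}+\sum_{x\text{ marked}}\bigl(2b_{Tx}+\one_Z(x)\bigr).
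\]
If a marked point lies in $Z$, the same inequality holds because its right side is at least $1$.
Averaging over $u$ yields
\[
\ell_{Tp,Tq}\le\frac{d_\M(p,q)}{1-2\zeta}+h+b_{Tp}+b_{Tq}+\frac1s\int_{\gamma_{pq}}(2b\circ T+\one_Z).
\]
Both $b\circ T$ and $\one_Z$ have integral at most $\varepsilon=\zeta h$, and pairs with an endpoint in $Z$ have mass at most $2\varepsilon$.
Hence \eqref{eq:segment} gives $\iint\max(\err,0)\le C\zeta$.

\paragraph{Step 2: The optimum does not underestimate by much}
Put $b_i=1$ at bad vertices and $b_i=0$ at good ones.
Put $\ell_{ij}=d_\M(p_i,p_j)/(1+3\zeta)$ if both vertices are good, and $\ell_{ij}=0$ otherwise.
The path constraint holds by \eqref{eq:f2} if $i,j,k$ are all good, and trivially otherwise.
By \eqref{eq:f1}, this feasible point has $\iint\err\ge-C\zeta$.
The same is then true of every optimal point.
Since $|\err|=2\max(\err,0)-\err$, part (1) follows.

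\paragraph{Step 3: Landmarks}
Fix $\zeta$ and $\Lambda$ as in Theorem~\ref{thm:main}, and set
\[
A=4\pi\Lambda,\qquad\rho=\min\Bigl\{\frac\delta3,\frac{\zeta}{8(1+3A)}\Bigr\}.
\]
Solve \eqref{eq:lp} with a parameter $\zeta_1\le\zeta$ in place of $\zeta$, and let $c'=\zeta_1^2$.
Draw $m$ vertices independently according to the weights.
We may realise them as $Tq_1,\dots,Tq_m$, with $q_k$ independent of law $\mu$.

By the Bishop--Gromov inequality, every ball of radius $\rho/4$ has mass bounded below in terms of $d$, $K$ and $\rho$.
For some $m=m(d,K,\rho)$, the $q_k$ are therefore $\rho$-dense with probability at least $0.995$.
By part (1) and Markov's inequality, for $\zeta_1$ small enough,
\begin{equation}\label{eq:landmarks}
\sum_{k,l}|\err(q_k,q_l)|+\sum_k\|\err(q_k,\cdot)\|_1\le\rho
\end{equation}
also holds with probability at least $0.995$.
Assume that both events occur.

The symmetrised matrix $(\ell_{Tq_k,Tq_l})$ is then within $\rho$, entry by entry, of the distance matrix of a $\rho$-dense subset of $\M$.
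By stability of Vietoris--Rips persistence \cite{CdSO}, its diagrams are within bottleneck distance $3\rho\le\delta$ of those of $(\M,d_\M)$.

\paragraph{Step 4: A short complete list}
For $v\in(\rho\Z\cap[-1,1])^m$, define a function on the cloud by
\[
\varphi_v(i)=\min_k\,(v_k+A\,\ell_{Tq_k,i}).
\]
Let $\varphi\colon\M\to[-1,1]$ be $A$-Lipschitz, and choose $v_k$ within $\rho$ of $\varphi(q_k)$.
Since the $q_k$ are $\rho$-dense, $\min_k(\varphi(q_k)+A\,d_\M(q_k,\cdot))$ is within $2A\rho$ of $\varphi$.
With \eqref{eq:landmarks}, this gives
\[
\|\varphi_v\circ T-\varphi\|_1\le(1+3A)\rho\le\zeta/8 .
\]
If $|dg|\le2\Lambda$, this applies to both $\cos2\pi g$ and $\sin2\pi g$.
Normalising a complex number, with $0$ sent to $1$, at most doubles its distance to any unit complex number.
Hence the maps $\frac1{2\pi}\arg(\varphi_v+\mathrm i\varphi_{v'})$ form a complete list.
It has at most $(2/\rho+1)^{2m}$ members, and Algorithm~\ref{alg:main} solves two cone programs for each.
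Theorem~\ref{thm:main} now gives part (2) of Theorem~\ref{thm:lp}.\qed

\end{document}
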